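\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\s}{\mathsf{s}}

\title{A Short Proof of the Existence of Approximate Pure\\
Nash Equilibria in Bandwidth Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{bandwidth allocation game}, players place demands on resources of
limited capacity, and an overloaded resource is divided in proportion to the
demands. Suppose that the strategy spaces are finite and that no single demand
exceeds $\delta$ times the capacity of its resource. Drees, Feldotto, Riechers
and Skopalik found an explicit constant $\alpha_\delta^u$, involving the Lambert
W function, such that for $\alpha\ge\alpha_\delta^u$, unilateral improvements by
a factor of more than $\alpha$ always lead to an $\alpha$-approximate pure Nash
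equilibrium. We give a simpler proof of this theorem, for every $\delta>0$ and
with the same constant. We keep their potential function, but a single identity
replaces their two-variable optimization and its case distinction. The identity
also shows that for $\delta\ge\delta_0\approx3.146$, it suffices to have
$\alpha\ge1+\ln\delta$, whereas $\alpha_\delta^u>\delta/4$.
\end{abstract}

\section{Introduction}

When the customers of a service provider together request more bandwidth than it
can deliver, a natural remedy is to scale down all requests by the same factor.
A customer who suffers from this may take her traffic to other providers. There
she reduces the shares of other customers, who may then want to leave in turn.
Bandwidth allocation games model this process, with customers as players and
providers as resources.

The process can go on forever. However, it stops if customers only switch for a
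large enough relative gain, and the gain required is small when every single
request is small compared to the capacity it competes for. This is the main
theorem of Drees, Feldotto, Riechers and Skopalik~\cite{DFRS15}. The purpose of
this paper is to prove it with very little computation.

\paragraph{Related Work.}
Bandwidth allocation games grew out of the budget games of Drees, Riechers and
Skopalik~\cite{DRS14}, which are studied further in~\cite{Drees16,DFRS17}. Drees
et al.~\cite{DFRS15} limit each demand to $\delta$ times the capacity. They show
that pure Nash equilibria can fail to exist for every $\delta>0$, and that in
finite games, improvements by a factor of more than $\alpha_\delta^u$ terminate
\cite[Theorem~4.2]{DFRS15}.

Their proof bounds the ratio between a player's contribution to a potential
function and her utility. This ratio depends on two variables, her own demand and
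the total demand of the others, and the proof distinguishes whether the others
already exhaust the resource. If they do not, it takes the partial derivative in
the first variable, determines its sign by a separate estimate, takes the partial
derivative in the second variable and solves for its zero. If they do, a second
optimization is needed, and its value has to be compared with $\alpha_\delta^u$.
The details of these last two steps are left to the reader. We know of no earlier
proof of the bound by a different argument.

Potential functions for congestion games go back to Rosenthal~\cite{Rosenthal73}.
Chen and Roughgarden~\cite{CR09} used a logarithmic potential to obtain
$\mathcal{O}(\log w_{\max})$-approximate equilibria in network design games with
weights in $[1,w_{\max}]$. Hansknecht et al.~\cite{HKS14} constructed approximate
potentials for weighted congestion games, and Giannakopoulos and
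Po\c{c}as~\cite[Lemma~1]{GP20} state in general form the principle of comparing
marginal potential with payoff on each resource. Recently, Siialov et
al.~\cite{SSZ26} applied an integral potential to games with resource-dependent
weights, with guarantees that are asymptotic in the number of players.

\paragraph{Our Contribution.}
We reprove the theorem of Drees et al.\ under the same assumptions and with the
same constant (Theorem~\ref{thm:main}). The potential function and the reduction
to a single resource are theirs. Our part is the bound on the ratio, which takes
up most of their proof.

The idea is to change variables. Let $z$ be the factor by which a player's
arrival lowers the utility per unit of demand on a resource, and let
$\sigma\le\delta$ be her suitably normalized demand. Then the ratio is exactly
\[
 z\left(1-\frac{z-1-\ln z}{\sigma}\right),
\]
whether the resource is overloaded before she arrives, only afterwards, or not at
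all. This expression is visibly nondecreasing in $\sigma$, and for
$\sigma=\delta$ it is the very expression that defines $\alpha_\delta^u$. So the
case distinction, the sign estimate, the second optimization and the final
comparison all disappear. What remains is one derivative of a function of one
variable.

As a by-product, we lower the bound to $1+\ln\delta$ for
$\delta\ge\delta_0\approx3.146$, again for finite games
(Theorem~\ref{thm:large}). Our proofs do not rely on any result from the papers
cited above.

\section{Model and Preliminaries}

We use the model of~\cite{DFRS15}. A \emph{bandwidth allocation game} (BAG)
$\mathcal{B}$ has a finite set $\mathcal{N}$ of players and a finite set
$\mathcal{R}$ of resources. Each resource $r$ has a \emph{capacity} $b_r>0$. Each
player $i$ has a nonempty finite strategy space
$\mathcal{S}_i\subseteq\mathbb{R}_{\ge0}^{\mathcal{R}}$. (The proof
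in~\cite{DFRS15} assumes finiteness as well.) The entry $s_i(r)$ of a strategy
$s_i$ is its \emph{demand} on $r$. For $\delta>0$, the game is a
\emph{$\delta$-share} BAG if all demands satisfy $s_i(r)\le\delta b_r$.

A strategy profile $\s=(s_i)_{i\in\mathcal{N}}$ puts the total demand
$T_r(\s):=\sum_{i\in\mathcal{N}}s_i(r)$ on $r$. Demands are met in full if
$T_r(\s)\le b_r$, and otherwise the capacity is divided proportionally. Thus the
\emph{utility} of player $i$ is
\[
 u_i(\s):=\sum_{r\in\mathcal{R}}u_{i,r}(\s),\qquad\text{where}\qquad
 u_{i,r}(\s):=s_i(r)\cdot\frac{b_r}{\max(b_r,T_r(\s))}.
\]
For $\alpha\ge1$, an \emph{$\alpha$-move} is a step from $\s$ to $\s'$ in which a
single player $i$ changes her strategy and $u_i(\s')>\alpha\cdot u_i(\s)$. A
profile that admits no $\alpha$-move is an \emph{$\alpha$-approximate pure Nash
equilibrium} ($\alpha$-NE).

Finally, we write the potential function of~\cite{DFRS15} in the form
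\[
 \phi(\s):=\sum_{r\in\mathcal{R}}\int_0^{T_r(\s)}
 \frac{b_r}{\max(b_r,x)}\,\mathrm{d}x.
\]

\section{Approximate Pure Nash Equilibria}

We first recall the constant from~\cite{DFRS15}. For $-1/e\le y<0$, the value
$W_{-1}(y)$ of the Lambert W function is the unique $v\le-1$ with $ve^v=y$.

\begin{definition}\label{def:bound}
For $\delta>0$, set $\alpha_\delta^u:=g(w)$, where
\[
 g(z):=z\cdot\frac{\ln z-z+\delta+1}{\delta}
 \qquad\text{and}\qquad
 w:=-\frac12\,W_{-1}\!\left(-2e^{-\delta-2}\right).
\]
\end{definition}

By definition, $w\ge\frac12$ and $we^{-2w}=e^{-\delta-2}$. Taking logarithms
shows that $w$ is a zero of $\delta g'(z)=\ln z-2z+\delta+2$. Since this function
is strictly decreasing for $z\ge\frac12$, we get
\begin{equation}\label{eq:max}
 g(z)\le g(w)=\alpha_\delta^u\qquad\text{for all }z\ge1.
\end{equation}

\begin{theorem}[Drees et al.~\cite{DFRS15}]\label{thm:main}
Let $\delta>0$ and $\alpha\ge\alpha_\delta^u$. In a $\delta$-share BAG with
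finite strategy spaces, every sequence of $\alpha$-moves is finite. Hence
$\alpha$-moves lead from any initial profile to an $\alpha$-NE.
\end{theorem}

\begin{proof}
Given a profile $\s$, a player $i$ and a resource $r$, write $b:=b_r$ for the
capacity, $d:=s_i(r)$ for the demand of $i$ and $t:=T_r(\s)-d$ for the total
demand of the others. The contribution of $i$ to the potential at $r$ is
\[
 \phi_{i,r}(\s):=\int_t^{t+d}\frac{b}{\max(b,x)}\,\mathrm{d}x.
\]
We claim that
\begin{equation}\label{eq:sandwich}
 u_{i,r}(\s)\le\phi_{i,r}(\s)\le\alpha\cdot u_{i,r}(\s).
\end{equation}
This implies the theorem. Indeed, $\phi(\s)-\sum_r\phi_{i,r}(\s)$ does not depend
on $s_i$, so an $\alpha$-move of $i$ from $\s$ to $\s'$ satisfies
\[
 \phi(\s')-\phi(\s)=\sum_{r\in\mathcal{R}}
 \bigl(\phi_{i,r}(\s')-\phi_{i,r}(\s)\bigr)
 \ge u_i(\s')-\alpha\cdot u_i(\s)>0,
\]
and none of the finitely many profiles can be visited twice.

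The left inequality in \eqref{eq:sandwich} holds because the integrand is
nonincreasing and $u_{i,r}(\s)$ is $d$ times its value at $t+d$. For the right
one, we may assume $d>0$, as both sides vanish otherwise. Set
\[
 \ell:=\max(b,t),\qquad L:=\max(b,t+d),\qquad
 z:=\frac{L}{\ell}\ge1,\qquad \sigma:=\frac{d}{\ell}\le\delta.
\]
Then $u_{i,r}(\s)=bd/L=b\sigma/z$. On $[t,t+d]$, the function $\max(b,x)$ equals
$\ell$, except on the possibly empty subinterval $(\ell,L]$, where it equals $x$.
Therefore
\[
 \frac{\phi_{i,r}(\s)}{b}
 =\frac{d}{\ell}-\int_\ell^L\left(\frac1\ell-\frac1x\right)\mathrm{d}x
 =\sigma-(z-1-\ln z).
\]
We divide by $\sigma/z$ and use $z-1-\ln z\ge0$ and $\sigma\le\delta$ to obtain
\begin{equation}\label{eq:ratio}
 \frac{\phi_{i,r}(\s)}{u_{i,r}(\s)}
 =z\left(1-\frac{z-1-\ln z}{\sigma}\right)
 \le z\left(1-\frac{z-1-\ln z}{\delta}\right)=g(z).
\end{equation}
By \eqref{eq:max}, this is at most $\alpha_\delta^u\le\alpha$.
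\end{proof}

The proof of the main theorem is now complete. If demands may far exceed the
capacities, the identity in \eqref{eq:ratio} gives more, namely a logarithmic
bound like that of Chen and Roughgarden~\cite{CR09} for cost sharing. Let
$\delta_0\approx3.146$ be the unique solution of $\delta-\ln\delta=2$ with
$\delta>1$.

\begin{theorem}\label{thm:large}
Let $\delta\ge\delta_0$ and $\alpha\ge1+\ln\delta$. In a $\delta$-share BAG with
finite strategy spaces, every sequence of $\alpha$-moves is finite. In
particular, the game has an $\alpha$-NE.
\end{theorem}

\begin{proof}
It suffices to bound the ratio in \eqref{eq:ratio} by $1+\ln\delta$. From
$d\le L$ we get $\sigma\le z$, so the ratio is at most $z-(z-1-\ln z)=1+\ln z$.
This settles $z\le\delta$. Moreover, $\delta g'(\delta)=\ln\delta-\delta+2\le0$,
so $g$ decreases on $[\delta,\infty)$. For $z\ge\delta$, the ratio is therefore
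at most $g(z)\le g(\delta)=1+\ln\delta$.
\end{proof}

For $\delta\ge\delta_0$, inequality \eqref{eq:max} gives both
$\alpha_\delta^u\ge g(\delta)=1+\ln\delta$ and
$\alpha_\delta^u\ge g(\delta/2)>\delta/4$. So in this range the new bound is
never worse than $\alpha_\delta^u$, and it grows logarithmically instead of
linearly. Table~\ref{tab:bounds} compares the two.

\begin{table}[ht]
\centering
\begin{tabular}{|c|r|r|r|r|}
\hline
$\delta$          & 4    & 10   & 100   & 400    \\ \hline
$\alpha_\delta^u$ & 2.41 & 4.16 & 27.54 & 103.18 \\ \hline
$1+\ln\delta$     & 2.39 & 3.30 & 5.61  & 6.99   \\ \hline
\end{tabular}
\caption{The bounds of Theorems~\ref{thm:main} and~\ref{thm:large}, rounded to
two decimals.}
\label{tab:bounds}
\end{table}

Theorem~\ref{thm:large} also limits the range of the lower bound in
\cite[Theorem~4.4]{DFRS15}. That result asserts, for every $\delta>0$, that some
$\delta$-share BAG has no $\alpha$-NE whenever
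\[
 \alpha<\alpha_\delta^l:=\frac{2\sqrt{\delta^2(\delta+2)}+\delta-1}{4\delta-1}.
\]
For $\delta=400$ we have $\alpha_\delta^l>10$, yet every finite $400$-share BAG
has a $7$-NE. So for finite games the assertion cannot hold for all $\delta$. The
game used to derive it requires $\delta\le1$, and that range is not affected.

\end{document}
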